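# Short proofs and a correction for three classes of path constraints of the cardinality constrained multi-cycle polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polytope of the Cardinality Constrained Multi-cycle Problem (CCMcP) on the complete digraph with $n$ vertices and cycle limit $K\ge 3$. The main result of Mak-Hau's polyhedral study states that three classes of path constraints are facet-defining: the first for $n\ge K+1$, and the other two for $n\ge K+2$.

We treat the three classes by one short argument, which needs no lists of affinely independent solutions and no prior knowledge of the dimension. The first two statements are proved in their full ranges. The third is proved for $K\in\{3,4\}$ and shown to be false for every $K\ge5$. We repair it by adding an explicit set of arcs. The repaired constraint equals the original for $K\in\{3,4\}$ and is facet-defining for all $K\ge3$ and $n\ge K+2$.

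**Keywords:** integer programming, polyhedral analysis, cardinality constrained cycles, facets, kidney exchange

## 1. Introduction

Let $D=(V,A)$ be a digraph with weights on its arcs, and let $K$ be an integer. The Cardinality Constrained Multi-cycle Problem (CCMcP) asks for a maximum-weight family of vertex-disjoint directed cycles, each with at most $K$ vertices. Vertices may be left uncovered, and the family may be empty. When $D$ is the complete digraph on $n$ vertices, we write $P_{n,K}$ for the convex hull of the incidence vectors of these families. This paper concerns the three classes of non-trivial facets of $P_{n,K}$ stated by Mak-Hau [1].

### 1.1 Kidney exchange

In kidney exchange, a vertex represents a patient with an incompatible donor, and an arc represents a possible transplant. The operations along a cycle take place simultaneously, which limits its length. The arc formulation used here is due to Roth et al. [2]. For further constraints and a branch-and-cut-and-price method, see Lam and Mak-Hau [3].

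### 1.2 A brief review of related polyhedral studies

The closest work is Mak-Hau [1]. Theorems 3 and 5 there are argued by double induction on $K$ and $n$, starting from base cases of 9 and 16 solutions. Theorem 4 is argued by constructing $(n-1)^2$ affinely independent solutions. All three use a dimension formula proved in a separate paper. We know of no other proofs of these statements, and of no earlier correction. Two building blocks below come from [1]: pairs of cycles that follow the order of a path, and the covering of an interval by 2-cycles and a 3-cycle.

Our general tools are standard. Loop variables for uncovered vertices appear in Balas and Oosten [4]. Hartmann and Özlük [5] and Kaibel and Stephan [6] use flow conservation to fix some coefficients of an equation in advance. We do the same by deleting one row and one column of a permutation matrix, which gives the usual coordinates of the Birkhoff polytope. Proving that a face is a facet by determining its equations is the indirect method, see Nemhauser and Wolsey [7].

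Constraints on all forward arcs of a path are known as tournament constraints, see Ascheuer et al. [8]. If the ends of the path are identified, our repaired constraint becomes a cycle with chords, and so is a relative of the lifted cycle inequalities of Balas and Fischetti [9]. The proofs below do not rely on any of these references.

### 1.3 Contributions and outline of paper

For a path $\rho$, let $\mathcal A(\rho)$ be its arcs, $\mathcal F(\rho)$ all arcs pointing forward along it, and $\mathcal H(\rho)$ the forward arcs that skip one vertex. Let $\mathcal R(\rho)$ be the reversals of its arcs other than the first and last. For simple paths $\tau=(i_1,\dots,i_K)$ and $\pi=(i_1,\dots,i_{K+1})$, the three classes are

$$x(\mathcal F(\tau))-x_{i_K,i_1}\le K-2, \tag{1}$$

$$x(\mathcal F(\pi))\le K-1, \tag{2}$$

$$x(\mathcal A(\pi))+x(\mathcal H(\pi))+x(\mathcal R(\pi))\le K-1, \tag{3}$$

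where $x(S)=\sum_{a\in S}x_a$. These are Constraints (8), (12) and (13) of [1].

| Constraint | Stated in [1] to be facet-defining for | Result here |
|---|---|---|
| (1) | $K\ge3$, $n\ge K+1$ (Theorem 3) | Proved in full (Theorem 1) |
| (2) | $K\ge3$, $n\ge K+2$ (Theorem 4) | Proved in full (Theorem 2) |
| (3) | $K\ge3$, $n\ge K+2$ (Theorem 5) | True exactly for $K\in\{3,4\}$ (Theorem 4) |

Thus the third statement cannot be proved as it stands. Theorem 3 below gives a strengthening of (3) that is facet-defining in the whole stated range.

The proofs rest on one observation. Choose a vertex off the path and eliminate all variables at that vertex. Inserting this vertex into a cycle then changes exactly one coordinate, which forces the corresponding coefficient in an equation of the face to vanish. The coefficients on the arcs of the constraint itself are determined once, for all classes together.

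Section 2 contains the proofs, and Section 3 lists remaining questions. We do not revisit the other parts of [1], which concern trivial facets, further valid constraints, chains and computation.

## 2. The Cardinality Constrained Multi-cycle Problem

Throughout, $K\ge3$ and $D$ is the complete digraph on $V=\{1,\dots,n\}$.

### 2.1 The arc formulation

A *solution* is a vector $x\in\{0,1\}^A$ satisfying

$$\sum_{v\ne u}x_{uv}=\sum_{v\ne u}x_{vu}\le1\qquad\text{for all }u\in V,$$

$$x(\mathcal A(\pi))\le K-1\qquad\text{for all simple paths }\pi\text{ on }K+1\text{ vertices}.$$

The solutions are the incidence vectors of the feasible families of cycles, and $P_{n,K}$ is their convex hull.

We put a loop on each uncovered vertex by setting $x_{uu}=1-\sum_{v\ne u}x_{uv}$. We write $\langle v_1,\dots,v_r\rangle$ for the cycle visiting $v_1,\dots,v_r$ in this order, so $\langle v\rangle$ is a loop. A solution is written as a list of cycles, with loops understood on all unlisted vertices. A cycle, possibly a loop, is *short* if it has fewer than $K$ vertices.

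### 2.2 A polyhedral study of path constraints

With its loops, a solution is a permutation matrix. Every row and column sums to 1, so row $n$ and column $n$ are affine functions of the other entries. We therefore use the coordinates

$$x_{uv},\qquad (u,v)\in E:=\{1,\dots,n-1\}^2 .$$

This change of coordinates is affine and injective on $P_{n,K}$, so it preserves faces and their dimensions. We call the elements of $E$ *pairs*. They include loops.

By symmetry, the path of a constraint may be taken to be $(1,\dots,m)$.

**Definition 1.** For $\rho=(1,\dots,m)$, let

$$\begin{aligned}
\mathcal A(\rho)&=\{(i,i+1):1\le i\le m-1\}, &\mathcal F(\rho)&=\{(i,j):1\le i<j\le m\},\\
\mathcal H(\rho)&=\{(i,i+2):1\le i\le m-2\}, &\mathcal R(\rho)&=\{(i+1,i):2\le i\le m-2\}.
\end{aligned}$$

**Definition 2.** Let $m\in\{K,K+1\}$ with $m<n$. Let $G\supseteq\mathcal A(\rho)$ be a set of arcs with tails in $\{1,\dots,m-1\}$ and heads in $\{2,\dots,m\}$. Its *path constraint* is

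$$\begin{cases}x(G)-x_{K1}\le m-2,& m=K,\\ x(G)\le m-2,& m=K+1.\end{cases}\tag{4}$$

The *support* of (4) is the set of pairs with a non-zero coefficient in it. A solution is *tight* if it satisfies (4) with equality. A *face equation* is an equation $c\cdot x=\gamma$, with $c\in\mathbb R^E$, satisfied by every tight solution.

Constraints (1)–(3) all have this form. A *matching* is a set $M\subseteq G$ of arcs with distinct tails and distinct heads. It splits $\{1,\dots,m\}$ into exactly $m-|M|$ paths, counting single vertices, and possibly some cycles.

**Lemma 1.** *If every matching of $m-1$ arcs is a path from $1$ to $m$, then (4) is valid.*

*Proof.* The arcs of $G$ in a solution form a matching, so $x(G)\le m-1$. If equality holds, the solution contains a path from $1$ to $m$ with $m$ vertices. This is impossible for $m=K+1$, and forces $x_{K1}=1$ for $m=K$. $\square$

**Lemma 2.** *Let $(u,v)\in E$ be outside the support. Suppose it lies on a short cycle of a tight solution that has a loop at $n$. Then $c_{uv}=0$ in every face equation.*

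*Proof.* Replace $(u,v)$ and the loop at $n$ by $(u,n)$ and $(n,v)$. The result is a solution, because the cycle was short. The only coordinate in $E$ that changes is $x_{uv}$. Hence the new solution is also tight, and subtracting the two equations gives $c_{uv}=0$. $\square$

**Lemma 3.** *Suppose that (4) is valid, and that in every face equation $c$ vanishes outside the support. Then (4) is facet-defining.*

*Proof.* Let $c\cdot x=\gamma$ be a face equation, and let $M$ be a matching of $m-2$ arcs. It has two paths, so each of its components has at most $m-1\le K$ vertices. Close each path into a cycle. If $m=K$ and a path runs from $1$ to $K$, close that path through $n$; the resulting cycle still has at most $K$ vertices.

We obtain a solution that contains $M$ and, when $m=K$, avoids $(K,1)$. By validity, it is tight and uses no other arc of $G$. Therefore

$$c(M)=\gamma\qquad\text{for every matching } M \text{ of } m-2\text{ arcs}.$$

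Taking $M=\mathcal A(\rho)\setminus\{a\}$ for each $a\in\mathcal A(\rho)$ shows that all arcs of $\mathcal A(\rho)$ have the same coefficient $\lambda$, and that $\gamma=(m-2)\lambda$. For $(p,q)\in G\setminus\mathcal A(\rho)$, the matching

$$\bigl(\mathcal A(\rho)\setminus\{(p,p+1),(q-1,q)\}\bigr)\cup\{(p,q)\}$$

gives $c_{pq}=\lambda$. If $m=K$, the tight solution $\langle1,\dots,K\rangle$ gives $c_{K1}=-\lambda$.

Thus every face equation is a multiple of (4) at equality, and the tight solutions affinely span a hyperplane of $\mathbb R^E$. The all-loop solution is off this hyperplane, since $m-2>0$. Hence $P_{n,K}$ has dimension $|E|=(n-1)^2$, and (4) defines a facet. $\square$

### 2.3 Polyhedral results for the three classes

Let $\tau=(1,\dots,K)$ and $\pi=(1,\dots,K+1)$. In each facet proof, $c$ is the coefficient vector of an arbitrary face equation. By Lemma 3, once validity is known, it suffices to show that $c$ vanishes outside the support.

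**Lemma 4.** *Constraints (1) and (2) are valid.*

*Proof.* Forward arcs contain no cycle, so a matching of $m-1$ of them is the path $(1,\dots,m)$. Apply Lemma 1. $\square$

**Theorem 1.** *Constraint (1) is facet-defining for $P_{n,K}$ for all $K\ge3$ and $n\ge K+1$.*

*Proof.* Let $W=\{K+1,\dots,n-1\}$, which may be empty. For $1\le j<K$ and distinct $u,v\in W$, the solutions

$$\sigma_j=\langle1,\dots,j\rangle\langle j+1,\dots,K\rangle,\qquad \langle2,\dots,K\rangle\langle u,v\rangle,$$

$$\langle1,u\rangle\langle2,\dots,K\rangle,\qquad\langle1,\dots,K-1\rangle\langle K,u\rangle$$

are tight and have only short cycles. (The last two are taken for every $u\in W$.) By Lemma 2, $c$ vanishes on $W\times W$, and on every pair other than $(K,1)$ with head $1$ or tail $K$.

The remaining pairs outside the support are $(j,u)$, $(u,i)$ and $(j,i)$, where $1<i\le j<K$ and $u\in W$. For each, compare two tight solutions:

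| First solution | Second solution | Resulting equation |
|---|---|---|
| $\langle1,\dots,j,u\rangle\langle j+1,\dots,K\rangle$ | $\sigma_j$ | $c_{ju}+c_{u1}=c_{j1}+c_{uu}$ |
| $\langle1,\dots,i-1\rangle\langle u,i,\dots,K\rangle$ | $\sigma_{i-1}$ | $c_{ui}+c_{Ku}=c_{Ki}+c_{uu}$ |
| $\langle1,\dots,i-1,j+1,\dots,K,n\rangle\langle i,\dots,j\rangle$ | $\langle1,\dots,i-1,j+1,\dots,K,i,\dots,j\rangle$ | $c_{ji}=c_{Ki}+c_{j1}$ |

In each equation all terms but the first are already known to vanish, so the first vanishes too. $\square$

**Theorem 2.** *Constraint (2) is facet-defining for $P_{n,K}$ for all $K\ge3$ and $n\ge K+2$.*

*Proof.* Let $(u,v)\in E$ be outside the support. Take the short cycle $\langle u,v\rangle$, or the loop $\langle u\rangle$ if $u=v$. If it misses $\pi$, add the cycle $\langle2,\dots,K+1\rangle$. Otherwise, add the cycle through the remaining vertices of $\pi$ in increasing order.

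If the first cycle has at most one vertex of $\pi$, the added cycle has $K-1$ forward arcs. If it has two, the two cycles have $1$ and $K-2$ forward arcs. The solution is therefore tight, and Lemma 2 gives $c_{uv}=0$. $\square$

For the third class, we replace $\mathcal R$ by all backward arcs of odd length between inner vertices of the path.

**Definition 3.** For $\rho=(1,\dots,m)$, let

$$\mathcal O(\rho)=\{(j,i):2\le i<j\le m-1,\ j-i\text{ odd}\}.$$

**Lemma 5.** *The following constraint is valid:*

$$x(\mathcal A(\pi))+x(\mathcal H(\pi))+x(\mathcal O(\pi))\le K-1. \tag{5}$$

*Proof.* By Lemma 1, it suffices to show that every matching $M$ of $m-1$ arcs in $\mathcal A(\rho)\cup\mathcal H(\rho)\cup\mathcal O(\rho)$ is a path from $1$ to $m$. We prove this for all $m\ge1$ by induction, the case $m=1$ being trivial.

Each of $1,\dots,m-1$ is a tail in $M$, and each of $2,\dots,m$ is a head. Let $(j,2)$ be the arc entering $2$. Either $j=1$ or this arc is in $\mathcal O(\rho)$, so $j$ is odd.

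Consider $i=1,\dots,j-1$ in turn. The heads $2,\dots,i+1$ are already taken, and no arc advances by more than two, so $(i,i+2)\in M$. The arcs leaving $1,\dots,j$ therefore form the path

$$1,3,\dots,j,\;2,4,\dots,j+1.$$

The other arcs form a matching of the same kind for the path $(j+1,\dots,m)$. By induction, they form a path from $j+1$ to $m$. $\square$

**Theorem 3.** *Constraint (5) is facet-defining for $P_{n,K}$ for all $K\ge3$ and $n\ge K+2$.*

*Proof.* Put $m=K+1$, and let $G$ be the support. By Lemma 5, any solution containing $K-1$ arcs of $G$ is tight. For each pair outside $G$, we give such a solution to which Lemma 2 applies.

*Case 1: loops, and arcs with an end off $\pi$.* Use the solution from the proof of Theorem 2. Its increasing cycle omits only one vertex of $\pi$, so its $K-1$ forward arcs lie in $\mathcal A(\pi)\cup\mathcal H(\pi)$.

*Case 2: forward arcs $(i,j)$ with $j\ge i+3$, and the arc $(m,1)$.* Take the cycle $\langle1,\dots,i,j,\dots,m\rangle$. It omits at least two vertices of $\pi$, so it is short. Split the omitted interval into consecutive blocks of two or three vertices, and cover them by cycles $\langle r,r+1\rangle$ or $\langle r,r+2,r+1\rangle$.

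Of the $m$ arcs used, all but $(i,j)$ and $(m,1)$ lie in $G$. Hence $c_{ij}=c_{m1}=0$. The choice $(i,j)=(1,4)$ is always available, so $(m,1)$ is covered for every $K\ge 3$.

*Case 3: backward arcs $(j,i)\notin G$ with $1\le i<j\le m$, other than $(m,1)$.* If $j-i$ is odd, then $i=1$ or $j=m$. Define

$$T=\begin{cases}\{i,i+2,\dots,j\},&j-i\text{ even},\\ \{1\}\cup\{2,4,\dots,j\},&j-i\text{ odd and }i=1,\\ \{i,i+2,\dots,m-1\}\cup\{m\},&j-i\text{ odd and }j=m.\end{cases}$$

Take the increasing cycles on $T$ and on $\{1,\dots,m\}\setminus T$. Since $j-i\le K-1$, we have $2\le|T|\le\lfloor K/2\rfloor+1<K$. So both cycles are short, and the first contains $(j,i)$. In both sets, successive elements differ by at most two. The solution thus has $m-2=K-1$ arcs of $\mathcal A(\pi)\cup\mathcal H(\pi)$, and $c_{ji}=0$. $\square$

**Theorem 4.** *Let $K\ge3$ and $n\ge K+2$. Constraint (3) is valid for $P_{n,K}$, and it is facet-defining if and only if $K\in\{3,4\}$.*

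*Proof.* Since $\mathcal R(\pi)\subseteq\mathcal O(\pi)$, Constraint (3) is valid and its face is contained in the facet defined by (5). For $K\in\{3,4\}$ the two arc sets are equal, and Theorem 3 applies.

For $K\ge5$, we have $(5,2)\in\mathcal O(\pi)\setminus\mathcal R(\pi)$. At the solution

$$\langle2,3,4,5\rangle\langle6,\dots,K+1\rangle,$$

the left-hand side of (5) is $K-1$, while that of (3) is $K-2$. The face of (3) is therefore strictly contained in a facet, and so is not a facet. $\square$

**Remark.** The failure at $K=5$ can also be checked directly. Suppose a solution with $x_{52}=1$ satisfies (3) with equality. Each of $1,2,3,4$ must then be the tail of an arc counted in (3). This forces $(1,3)$, $(2,4)$, $(3,5)$ and $(4,6)$ in turn, giving the forbidden six-vertex path $1,3,5,2,4,6$. So the face of (3) lies in the proper face $x_{52}=0$. The inclusion is strict, as the all-loop solution shows.

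## 3. Future research directions

Constraints (2) and (5) come from two different arc sets satisfying the hypothesis of Lemma 1. A description of all maximal sets of this kind could give further facets, and Lemmas 2 and 3 would apply to them unchanged. We have not examined the separation of (5), its computational value for $K\ge5$, or its extension to the problem with chains.
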